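\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\ent}{Ent}
\def\bbe{\mathbb E}
\def\bbp{\mathbb P}
\def\bbr{\mathbb R}
\def\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{rmk}[lem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Two-Sided Variance Inequalities In Probability And The Limits Of Iterated Jackknives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterated jackknife inequalities enclose the variance of a symmetric statistic of $n$ iid variables between the expectations of quantities which, at order $m\le n$, require $n+m$ observations. We determine how tight an enclosure computed from these observations can be when it must hold with a fixed probability in $(1/2,1)$. For statistics with an exactly Gaussian law, the best worst-case ratio of the two bounds is $(n/m)\exp(\Theta(n/m^2))$, up to constant factors. If the standardized statistic only has density at most $1$ and fourth moment at most $4$, it is $\exp(\Theta(\sqrt{n/m}+n/m^2))$, again up to constant factors. The lower bounds apply to all estimators, and a trimmed range of the delete-$m$ values attains both rates.
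\end{abstract}

\section{Introduction}

Jackknife inequalities compare the variance of a statistic with the expectation of an estimate of that variance. A user of the jackknife, however, sees a single value of the estimate. Our concern here is how much of a two-sided variance inequality survives once the expectations are removed.

We start with what is known. Let $X_1,X_2,\dots$ be iid with law $\mu$, and let $S=S(X_1,\dots,X_n)$ be symmetric and square integrable. Efron and Stein \cite{ES} proved that $\var S\le\bbe J_1$, where $J_1$ is the jackknife estimate built from $n+1$ observations. More generally, for $A\subset\{1,\dots,k\}$, let $S^A$ be obtained from $S$ by putting $X_{n+i}$ in place of $X_i$ for each $i\in A$. Let $J_k$ be the average, over the orderings of the available observations, of
\begin{equation}\label{defJ}
\frac{n(n-1)\cdots(n-k+1)}{2^k}\Big(\sum_{A\subset\{1,\dots,k\}}(-1)^{|A|}S^A\Big)^2 .
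\end{equation}
This sample version of the $k$th iterated jackknife needs $n+k$ observations, and for $2\le 2p\le n$,
\begin{equation}\label{BH}
\sum_{k=1}^{2p}\frac{(-1)^{k+1}}{k!}\bbe J_k\le\var S\le\sum_{k=1}^{2p-1}\frac{(-1)^{k+1}}{k!}\bbe J_k .
\end{equation}
These inequalities are due to Houdr\'e \cite{H}. Bousquet and Houdr\'e \cite{BH} refined them and removed the assumptions of symmetry and identical distribution, and Deslandes and Houdr\'e \cite{DH} developed them further. In expectation, iteration is very effective. With the Chebyshev coefficients of Linial and Nisan \cite{LN}, the numbers $\bbe J_1,\dots,\bbe J_m$ determine $\var S$ within a factor $O(1+n/m^2)$, and the factor tends to one when $m/\sqrt n\to\infty$ (see Section~4).

Now fix $0<\alpha<1/2$ and $1\le m\le n$, and ask for a Borel function $V$ of $X_1,\dots,X_{n+m}$ such that
\begin{equation}\label{goal}
\bbp\big(\var S\le V\le\rho\var S\big)\ge1-\alpha .
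\end{equation}
The function $V$ may depend on $S$ in any way, but not on the unknown law $\mu$. Some assumption is needed, since otherwise the variance could come from events too rare to be observed, as in \cite{BS}. We consider the following two, of which the first implies the second.
\begin{itemize}
\item[(G)] Under $\mu$, the law of $S$ is Gaussian with positive variance.
\item[(M)] Under $\mu$, $0<\var S<\infty$, and $(S-\bbe S)/\sqrt{\var S}$ has a density bounded by $1$ and a fourth moment bounded by $4$.
\end{itemize}
Both concern the law of $S$ alone, and not the joint law of its values on different subsamples. Let $\rho_G$ be the infimum of the $\rho$ such that every symmetric Borel $S$ admits a $V$ satisfying \eqref{goal} for all $\mu$ for which (G) holds. Define $\rho_M$ likewise. The purpose of this note is to prove that
\begin{align}
c\,\frac nm\,e^{cn/m^2}&\le\rho_G\le C\,\frac nm\,e^{Cn/m^2},\label{rateG}\\
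c\,e^{c(\sqrt{n/m}+n/m^2)}&\le\rho_M\le e^{C(\sqrt{n/m}+n/m^2)},\label{rateM}
\end{align}
where $c,C>0$ depend only on $\alpha$.

Thus, at any fixed order $m$, the loss is linear in $n$ in expectation but exponential in $n$ in probability, even for Gaussian statistics. For $\sqrt n\ll m\ll n$, the loss vanishes in expectation, while $\rho_G$ is of exact order $n/m$. A bounded factor is possible only if $m$ is proportional to $n$.

Earlier results in probability rest on structural assumptions, such as asymptotic linearity for the delete-$d$ jackknife \cite{SW}, or bounds on the first and second differences of $S$ \cite{MP}. The closest negative results known to us are the nonexistence of unbiased variance estimates in cross-validation \cite{BG}, and the limits on black-box tests of stability and performance in \cite{KB} and \cite{LB}. Our lower bounds require neither unbiasedness nor black-box access. They are proved in Section~2, the upper bounds are proved in Section~3, and Section~4 returns to the iterated jackknives.

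\section{Lower Bounds From Hidden Majorities}

In all that follows, $1\le m\le n$ and $N=n+m$. We use Le Cam's method of two mixtures (see \cite[Chapter 2]{T}). A \emph{pair} consists of two random probability measures $\mu^0,\mu^1$ on the same sample space, each taking finitely many values. Its \emph{distance} is
\[
\sup_E\big|\bbe(\mu^0)^{\otimes N}(E)-\bbe(\mu^1)^{\otimes N}(E)\big| .
\]
A statement made ``under $\mu^i$'' is meant for iid sampling from each value of $\mu^i$. In this section, a statistic is a symmetric Borel function of $n$ observations.

Pairs can be \emph{juxtaposed}, by drawing their random measures independently and taking the product. The new distance is at most the sum of the old ones, and statistics built on different factors are independent under $\mu^0$ and under $\mu^1$.

A statistic may also use auxiliary independent random variables. Indeed, append to each observation an independent uniform variable on $[0,1]$. This leaves the distance unchanged, and the fractional part of the sum of the $n$ new coordinates is symmetric, uniform and independent of everything else. Finally, our sample spaces will be uncountable Borel subsets of Euclidean spaces, so a Borel isomorphism carries each example to $\bbr$.

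Let $\nu_\theta(x)=e^{\theta x}/(2\cosh\theta)$ for $x=\pm1$. Under $\bbp_\theta$, let $T_j$ be a sum of $j$ independent signs with law $\nu_\theta$. The \emph{majority} of $n$ signs is the sign of their sum, a tie being settled by an auxiliary fair coin. For $\theta\ge0$, it equals $-1$ with probability
\begin{equation}\label{chernoff}
p(\theta):=\bbp_\theta(T_n<0)+\tfrac12\bbp_\theta(T_n=0)\le\bbe_\theta e^{-\theta T_n}=(\cosh\theta)^{-n}.
\end{equation}
We shall use that $\theta^2/3\le\log\cosh\theta\le\theta^2/2$ on $[0,1]$. We also use the standard binomial estimates
\begin{equation}\label{binom}
\bbp_0(|T_N|\le t)\le\frac{t+1}{\sqrt N},\qquad \bbp_0(-r\le T_n\le0)\ge\frac{c_0r}{\sqrt n},
\end{equation}
valid for $t\ge0$ and $1\le r\le\sqrt n$, with $c_0>0$ an absolute constant.

The first lemma makes a random majority look like a nearly deterministic sign.

\begin{lem}\label{mask}
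Let $\lambda\ge0$, $t>0$ and $0<\kappa\le1$. Assume either that $t>m$ and $\eta>0$ is arbitrary, or that $t\ge4\lambda m$ and $\eta=3\kappa^{-2}e^{-t^2/(4m)}$. Then there are a pair with distance at most $\kappa+\bbp_\lambda(|T_N|\le t)$ and a statistic $B\in\{-1,1\}$ with the following properties.

(i) Under $\mu^0$, $|\bbp(B=-1)-p(\lambda)|\le\eta$. Moreover, $\bbp(B=-1)$ is the same for all values of $\mu^0$, and equals $1/2$ if $\lambda=0$.

(ii) Under $\mu^1$, $\bbp(B\ne B^*)\le\eta$, where the sign $B^*$ is determined by $\mu^1$.
\end{lem}

\begin{proof}
For some $\theta>\lambda$ to be chosen, set
\[
\Gamma=2e^{-(\theta-\lambda)t}(\cosh\theta)^N,\qquad k=\lceil\Gamma/\kappa^2\rceil .
\]
An observation consists of $k+1$ independent signs, indexed by $0,\dots,k$. The zeroth one will be a constant $s_0$, which a statistic can read as the maximum of the zeroth coordinates. Let $B$ be the product of $s_0$ and of the $k$ majorities of the other coordinates.

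Let $s_1,\dots,s_k$ be independent fair signs. Let $\pi$ be the law of ${\rm sgn}\,T_N$ under $\bbp_\lambda$, with ${\rm sgn}\,0=1$.
\begin{itemize}
\item To obtain $\mu^1$, draw $B^*\sim\pi$ independently, give coordinate $j$ the law $\nu_{s_j\theta}$ for $1\le j\le k$, and set $s_0=B^*s_1\cdots s_k$.
\item To obtain $\mu^0$, draw $j_0$ uniformly in $\{1,\dots,k\}$ and independently, give coordinate $j_0$ the law $\nu_\lambda$ and each other coordinate $j\ge1$ the law $\nu_{s_j\theta}$, and set $s_0=\prod_{j\ge1,\,j\ne j_0}s_j$.
\end{itemize}

Under $\mu^1$, $B$ is $B^*$ times $k$ independent signs, each negative with probability $p(\theta)$. Under $\mu^0$, it is the majority of coordinate $j_0$ times $k-1$ such signs. Hence (i) and (ii) hold if $kp(\theta)\le\eta$. By \eqref{chernoff},
\begin{equation}\label{key}
kp(\theta)\le2\kappa^{-2}e^{-(\theta-\lambda)t}(\cosh\theta)^m+(\cosh\theta)^{-n}.
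\end{equation}
If $t>m$, this tends to zero as $\theta\to\infty$. If $4\lambda m\le t\le m$, the choice $\theta=t/m$ bounds it by $2\kappa^{-2}e^{-t^2/(4m)}+e^{-t^2/(3m)}\le\eta$.

It remains to bound the distance. Let $z_j\in\{-1,1\}^N$ list the $j$th coordinates of the $N$ observations, and write $T(z)$ for the sum of the entries of $z$. In model $0$, where $s_{j_0}$ was not used, redefine $s_{j_0}={\rm sgn}\,T(z_{j_0})$ and set $B^*=s_{j_0}$. Then $s_0=B^*s_1\cdots s_k$ in both models, so it suffices to compare the two laws of $(B^*,(s_j,z_j)_{1\le j\le k})$.

Let $Q(s,z)=\frac12\nu_{s\theta}^{\otimes N}(z)$. With respect to the product of the counting measure and $Q^{\otimes k}$, the density at $B^*=b$ is $\pi(b)$ in model $1$. In model $0$ it is $k^{-1}\sum_jw_b(s_j,z_j)$, where
\[
w_b(s,z)=2\,\frac{(\cosh\theta)^N}{(\cosh\lambda)^N}\,e^{\lambda T(z)-\theta|T(z)|}\,{\bf 1}_{\{s=b={\rm sgn}\,T(z)\}},\qquad\bbe_Qw_b=\pi(b).
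\]
Write $w_b=w_b'+w_b''$, with $w_b'=w_b{\bf 1}_{\{|T|>t\}}$. Since $w'_b\le\Gamma$, we have $\var_Qw_b'\le\Gamma$. Therefore the distance is at most
\begin{align*}
\frac12\sum_{b=\pm1}\bbe_{Q^{\otimes k}}\Big|\frac1k\sum_{j=1}^kw_b(s_j,z_j)-\pi(b)\Big|
&\le\sqrt{\Gamma/k}+\sum_{b=\pm1}\bbe_Qw_b''\\
&\le\kappa+\bbp_\lambda(|T_N|\le t).\qedhere
\end{align*}
\end{proof}

The point of \eqref{key} is that hiding a coordinate costs a factor $(\cosh\theta)^N$, while the reliability of each majority gives back $(\cosh\theta)^n$. Only the $m$ spare observations are left to pay for. Applying this to strongly biased majorities, we can hide a variable with many values.

\begin{lem}\label{many}
For each $0<\eps<1$, there is $c_1=c_1(\eps)>0$ such that the following holds. Let $K\ge3$ be an integer, and assume either that

(a) $\log K\le c_1n/m^2$ and $\eta>0$ is arbitrary, or that

(b) $\log K\le c_1\sqrt{n/m}$ and $\eta=K^{-10}$.

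\noindent Then there are a pair with distance at most $\eps$ and a statistic $F\in\{0,\dots,K-1\}$ such that $F$ is uniform under $\mu^0$, while $\bbp(F\ne F^*)\le\eta$ under $\mu^1$, where $F^*\in\{0,\dots,K-1\}$ is determined by $\mu^1$.
\end{lem}

\begin{proof}
We may assume that $\eta\le K^{-10}$ and $c_1\le1/3$. In both cases $\log K\le c_1n$, so $r:=\sqrt{n/\log K}$ lies in $[c_1^{-1/2},\sqrt n]$. By continuity, choose $\lambda>0$ with $p(\lambda)=1/K$. By \eqref{chernoff}, $\log\cosh\lambda\le r^{-2}\le1/3$. It follows that $\lambda\le1$, and then that $\lambda r\le2$. A change of measure and \eqref{binom} give, for $1\le t\le r$,
\[
\frac1K\ge\frac{e^{-2}}{2(\cosh\lambda)^n}\,\frac{c_0r}{\sqrt n},\qquad
\bbp_\lambda(|T_N|\le t)\le\frac{e^2}{(\cosh\lambda)^n}\,\frac{2t}{\sqrt n}.
\]
Hence $\bbp_\lambda(|T_N|\le t)\le C_0t/(rK)$, with $C_0=4e^4/c_0$.

Fix an integer $H$ with $(15/16)^H\le\eps/8$, and set
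\[
\gamma=\frac{\eps}{8H(C_0+1)},\qquad t=\gamma r,\qquad\kappa=\frac\gamma K .
\]
Take $c_1<\gamma^2$, so that $t\ge1$. We claim that Lemma~\ref{mask} applies with an error of at most $\eta/(HK)$. In case (a) this is clear, since $t\ge\gamma m/\sqrt{c_1}>m$. In case (b), $t^2/m\ge(\gamma/c_1)^2\log K$. For $c_1$ small enough in terms of $\eps$, this gives $t^2/m\ge8\ge4\lambda t$, and the error is at most
\[
3\gamma^{-2}K^{2-\gamma^2/(4c_1^2)}\le K^{-11}/H .
\]

Juxtapose $HK$ copies of the resulting pair. The distance is then at most $\eps/8$. Arrange the corresponding signs $B$ in $H$ rows of length $K$, and call a row \emph{good} if it has exactly one negative entry. Let $F$ be the position of that entry in the first good row. If no row is good, let $F$ be an auxiliary uniform variable on $\{0,\dots,K-1\}$.

Under $\mu^0$ the entries are iid, so $F$ is uniform by symmetry. Each entry is negative with a probability $p'\in[1/(2K),3/(2K)]$. Thus a row is good with probability
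\[
Kp'(1-p')^{K-1}\ge\frac12\Big(1-\frac3{2K}\Big)^K\ge\frac1{16},
\]
and no row is good with probability at most $\eps/8$.

Under $\mu^1$, the array coincides with the array of the signs $B^*$ with probability at least $1-\eta\ge1/2$. Let $q$ be the probability, over the choice of $\mu^1$, that the latter array has no good row. The bound on the distance gives $q/2\le\eps/8+\eps/8$. Condition $\mu^1$ on having a good row, which increases the distance by at most $q\le\eps/2$. Let $F^*$ be the position of the negative entry in the first good row of the signs $B^*$.
\end{proof}

We can now state and prove the main result.

\begin{thm}\label{lower}
For each $0<\eps<1$, there is $c=c(\eps)>0$ with the following property. Let $1\le m\le n$, fix one of the conditions {\rm (G)} and {\rm (M)}, and set respectively
\[
\rho=c\,\frac nm\,e^{cn/m^2}\qquad\mbox{or}\qquad\rho=c\,e^{c(\sqrt{n/m}+n/m^2)} .
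\]
Then there are a symmetric Borel $S:\bbr^n\to\bbr$ and a pair with distance at most $\eps$, such that the condition holds under $\mu^0$ and under $\mu^1$, and
\[
\min\var_{\mu^0}S\ge\rho\,\max\var_{\mu^1}S ,
\]
the extrema being over the values of the random measures.
\end{thm}

\begin{proof}
It is enough to obtain the distance $9\eps$, for $\eps\le1/10$. Let $\tau=m/n$. We may assume that $\tau$ is smaller than any prescribed positive function of $\eps$. Indeed, otherwise $\rho\le1$ for small $c$, and we can take for $S$ the sum of the observations, with $\mu^0=\mu^1$ standard normal. The first three steps deal with (G), and the last one with (M).

\medskip
\noindent\emph{Step 1: a uniform variable which looks concentrated.}
Let $K=\lfloor e^{c_1n/m^2}\rfloor$, and take $F$ from Lemma~\ref{many}(a), with $\eta$ to be chosen. If this value of $K$ is less than $3$, take instead $K=1$ and $F=F^*=0$. In both cases $K\ge e^{c_1n/m^2}/3$.

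Let $d$ be the integer with $2^{-d}\le\sqrt\tau<2^{1-d}$. For $1\le j\le d$, apply Lemma~\ref{mask} with $\lambda=0$, $t_j=\eps2^{-j/2}\sqrt n$ and $\kappa_j=\eps2^{-j}$. Recode its signs $B,B^*$ as digits $\xi_j,\xi_j^*\in\{0,1\}$. The corresponding error is
\[
\eta_j=3\eps^{-2}4^je^{-2x_j},\qquad\mbox{where}\quad x_j=\frac{\eps^22^{-j}}{8\tau}\ge\frac{\eps^2}{16\sqrt\tau}.
\]
Juxtapose all these pairs. By \eqref{binom}, and since $1/n\le\tau$, the distance is at most
\[
\eps+\sum_{j=1}^d\big(\eps2^{-j}+\eps2^{-j/2}+\sqrt\tau\big)\le5\eps
\]
for small $\tau$. With $W$ an auxiliary uniform variable on $[0,1]$, set
\[
U=\frac1K\Big(F+\sum_{j=1}^d2^{-j}\xi_j+2^{-d}W\Big),\qquad
u^*=\frac1K\Big(F^*+\sum_{j=1}^d2^{-j}\xi^*_j\Big).
\]
Under $\mu^0$, $U$ is uniform on $[0,1]$.

Let $s^2=32\tau/(\eps K)^2$. If $F=F^*$ and all the digits agree, then $K|U-u^*|\le\sqrt\tau$, so $(U-u^*)^2/s^2\le\eps^2/32$. If $F=F^*$ and the first disagreement is at digit $j$, then $K|U-u^*|\le2^{1-j}$, so $(U-u^*)^2/s^2\le x_j$. Hence, under $\mu^1$,
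\begin{equation}\label{subg}
\bbe e^{(U-u^*)^2/s^2}\le e^{\eps^2/32}+\sum_{j=1}^d\eta_je^{x_j}+\eta e^{1/s^2}\le1+\eps .
\end{equation}
For the last inequality, note that the sum is at most $12\,d\,\eps^{-2}\tau^{-1}e^{-\eps^2/(16\sqrt\tau)}$, which tends to zero with $\tau$, and that $\eta$ can be taken as small as we wish.

\medskip
\noindent\emph{Step 2: domination by a Gaussian law.}
Let $\Phi$ be the standard normal distribution function. Let $\Psi(u)=\Phi^{-1}(\eps+(1-2\eps)u)$, and let $\Lambda=\Lambda(\eps)$ be its Lipschitz constant on $[0,1]$. With $G$ an auxiliary standard normal variable, set
\[
Y=\Psi(U)+vG,\qquad v^2=\Lambda^2s^2/(2\eps).
\]
We claim that, for each value $\mu$ of $\mu^0$ or of $\mu^1$,
\begin{equation}\label{dom}
(1-2\eps)\,{\rm Law}_\mu(Y)\le\gamma_\mu,
\end{equation}
where $\gamma_\mu={\cal N}(0,1+v^2)$ in model $0$, and $\gamma_\mu={\cal N}(\Psi(u^*),(1+\eps)v^2)$ in model $1$.

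In model $0$ this holds because $\Psi(U)$ is a standard normal variable conditioned on an event of probability $1-2\eps$. In model $1$, let $\Delta=\Psi(U)-\Psi(u^*)$. By the Cauchy-Schwarz inequality, for every real $y$,
\[
\frac{(y-\Delta)^2}{2v^2}\ge\frac{y^2}{2(1+\eps)v^2}-\frac{\Delta^2}{2\eps v^2}\ge\frac{y^2}{2(1+\eps)v^2}-\frac{(U-u^*)^2}{s^2}.
\]
So, by \eqref{subg}, the density of $Y$ is at most $(1+\eps)^{3/2}\le(1-2\eps)^{-1}$ times that of $\gamma_\mu$.

\medskip
\noindent\emph{Step 3: an exactly Gaussian statistic.}
By \eqref{dom}, there is a probability measure $Q_\mu$ with
\[
\gamma_\mu=(1-2\eps)\,{\rm Law}_\mu(Y)+2\eps Q_\mu .
\]
Define $q$ by $(1-q)^n=1-2\eps$. Append to each observation two coordinates $(\omega_i,Z_i)$, independent of the previous ones given $\mu$. Here $\omega_i$ is uniform on $[0,1]$ and, given $\omega_i$, the variable $Z_i$ has law $Q_\mu$ if $\omega_i\le q$ and is zero otherwise.

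Let $S=Y$ if $\min_{i\le n}\omega_i>q$. Otherwise, let $S$ be the $Z_i$ with the smallest $\omega_i$, averaging in case of a tie. The function $S$ is symmetric and does not depend on $\mu$, and its law is exactly $\gamma_\mu$.

The $\omega_i$ have the same law in both models, and all $N\le 2n$ of them exceed $q$ with probability at least $1-4\eps$. On that event all the $Z_i$ vanish, so the distance is now at most $9\eps$. The ratio of the variances is
\[
\frac{1+v^2}{(1+\eps)v^2}\ge\frac1{2v^2}=\frac{\eps^3}{32\Lambda^2}\,\frac nm\,K^2,
\]
which proves the theorem for (G).

\medskip
\noindent\emph{Step 4: condition {\rm (M)}.}
Since (G) implies (M), the ratio $ce^{cn/m^2}$ is already available. It suffices to obtain the ratio $ce^{c\sqrt{n/m}}$ as well, and then to use the better of the two examples, with $c$ halved.

Let $K=\lfloor e^{c_1\sqrt{n/m}}\rfloor$, which is at least $3$ for small $\tau$. Take $F$ from Lemma~\ref{many}(b), and set $S=F+W$. Under $\mu^0$, $S$ is uniform on $[0,K]$, so (M) holds and $\var S=K^2/12$. Under $\mu^1$,
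\[
\var F\le K^{-8}\le3^{-8},\qquad\bbe(F-\bbe F)^4\le K^2\var F\le3^{-6}.
\]
Hence $1/12\le\var S\le1/11$, the density of $S$ is at most $1$, and
\[
\bbe(S-\bbe S)^4\le\frac1{80}+\frac{3^{-8}}2+3^{-6}\le\frac4{144}.
\]
Thus (M) holds, and the ratio of the variances is at least $K^2/2$.
\end{proof}

\begin{rmk}
(i) The examples of Lemmas~\ref{mask} and \ref{many} are parametric. Apart from the auxiliary variables, an observation is a vector of independent signs, and only their biases are unknown. The dimension, however, is very large.

(ii) The density bound in {\rm (M)} cannot simply be dropped. If $m^2\log3\le c_1n$, apply Lemma~\ref{many}(a) with $K=3$, and let $S=F+aW$. Taking $a>0$ small and then $\eta$ small keeps the standardized fourth moment below $4$ in both models, while the ratio of the variances becomes arbitrarily large.
\end{rmk}

\section{Trimmed Jackknife Bounds}

We now show that the rates of Theorem~\ref{lower} are attained. In this section $X=(X_1,\dots,X_N)$ has iid coordinates, and $S:\bbr^n\to\bbr$ is Borel but need not be symmetric.

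For each of the $M=\binom Nm$ sets $I\subset\{1,\dots,N\}$ of size $n$, let $S_I$ be the value of $S$ at $(X_i)_{i\in I}$, the indices being in increasing order. Order these delete-$m$ values as $S_{(1)}\le\dots\le S_{(M)}$. For $0<\beta\le1/4$, set
\[
q^-=S_{(\lfloor\beta M\rfloor+1)},\qquad q^+=S_{(M-\lfloor\beta M\rfloor)},\qquad R_\beta=q^+-q^- .
\]
At most a fraction $2\beta$ of the $S_I$ lie outside $[q^-,q^+]$.

The difficulty is to show that $R_\beta$ is rarely small. Two samples which differ in at most $m$ places share a subsample of size $n$; overlaps of this kind are also exploited, for private estimation, in \cite{SS}. So if $R_\beta$ were often small, $\bbr^N$ would contain many well separated sets of substantial total probability. We exclude this by the entropy method.

As in \cite{BH}, $\bbe^{(i)}$ denotes integration in $X_i$ alone, and $g_i$ is the value of $g$ when $X_i$ is replaced by an independent copy. For bounded $g\ge0$, let $\ent g=\bbe g\log g-\bbe g\log\bbe g$, and define $\ent^{(i)}$ similarly from $\bbe^{(i)}$. We use the following facts from \cite[Chapter 4]{BLM}, valid for $a>0$ and bounded $Z$:
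\begin{gather}
\ent g\le\sum_{i=1}^N\bbe\ent^{(i)}g,\label{tens}\\
\bbe gZ-\bbe g\,\log\bbe e^Z\le\ent g\le\bbe\big(g\log(g/a)-g+a\big).\label{vari}
\end{gather}
The first lemma is a standard kind of vertex expansion estimate.

\begin{lem}\label{hard}
Let $E_1,\dots,E_K\subset\bbr^N$ be compact sets, each of probability at least $u>0$. If points of distinct sets always differ in more than $m$ coordinates, then $uK\log K\le1+8N/m^2$.
\end{lem}

\begin{proof}
Let $r=\lceil m/2\rceil$ and $f_k=(1-d_k/r)_+$, where $d_k$ is the Hamming distance to $E_k$, a Borel function by compactness. Since $2(r-1)+1\le m$, on each line parallel to a coordinate axis at most one of the $f_k$ is not identically zero. That function oscillates there by at most $1/r$.

On $[0,1]$ we have $x^2\log x^2-x^2+1\le2(1-x)^2$. So \eqref{vari} gives $\ent f^2\le2\bbe(a-f)^2$ whenever $0\le f\le a$. Applying this on each line, and then \eqref{tens},
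\[
\sum_k\ent f_k^2\le2N/r^2\le8N/m^2 .
\]
On the other hand, the $f_k$ have disjoint supports, so the numbers $a_k=\bbe f_k^2\ge u$ have sum at most $1$. Hence
\[
\sum_k\ent f_k^2\ge-\frac1e+u\sum_k\log\frac1{a_k}\ge-1+uK\log K .\qedhere
\]
\end{proof}

After trimming, the separation only holds with high probability, and Hamming neighborhoods have to be replaced by softer ones. Let
\[
P_t=\prod_{i=1}^N\big(e^{-t}{\rm Id}+(1-e^{-t})\bbe^{(i)}\big)
\]
be the semigroup which resamples each coordinate independently with probability $1-e^{-t}$. The next lemma is inspired by the reverse hypercontractivity of $P_t$ \cite{MOS}. It uses a truncated logarithm in place of a small power, so that the estimate can later be summed over many sets.

\begin{lem}\label{soft}
Let $E\subset\bbr^N$ be a Borel set of probability $p>0$. Let $A\ge1$, $t>0$ and $L\ge2$, and assume that $b:=e^L\ge\max(4A^2,\log(1/p))$. If
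\[
\bbe\log(1+b^2P_t{\bf 1}_E)\le ALp,
\]
then $\log(1/p)\le32A^2+80A/(tL)$.
\end{lem}

\begin{proof}
For $s\ge0$, let $\phi=P_s{\bf 1}_E$ and $\psi=1+b^2\phi$. The generator of $P_s$ is $\sum_i(\bbe^{(i)}-{\rm Id})$, and $(\psi,\psi_i)$ is exchangeable. Therefore
\[
\frac d{ds}\bbe\log\psi=\sum_i\bbe\Big(\frac{\psi_i}\psi-1\Big)=\frac12\sum_i\bbe\frac{(\psi-\psi_i)^2}{\psi\psi_i}\ge0 .
\]
Since $\log\psi\ge0$, the mean value theorem provides an $s\in(0,t)$, fixed from now on, such that
\begin{equation}\label{energy}
\bbe\log\psi\le ALp,\qquad\sum_i\bbe\frac{(\psi-\psi_i)^2}{\psi\psi_i}\le\frac{2ALp}t .
\end{equation}
Let $h(x)=p+\log(1+bx)$ and $f=h(\phi)$. Note that $p\le h\le L+2$ on $[0,1]$. We bound $\ent f^2$ from both sides.

Let $0\le x\le y\le1$ and $r=(1+b^2y)/(1+b^2x)$. We claim that
\begin{equation}\label{point}
\big(h(y)^2-h(x)^2\big)\log\frac{h(y)}{h(x)}\le5\,\frac{(r-1)^2}r .
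\end{equation}
Put $\Delta=h(y)-h(x)$ and $\ell=\log(h(y)/h(x))$. As $h(x)\ell\le\Delta$, the left-hand side is at most $\Delta^2(\ell+2)$.

Suppose first that $b^2x\ge1$, and let $v=\log r$. Then $\Delta\le v$, and by concavity $h(y)/h(x)\le y/x\le2r$. Thus
\[
\Delta^2(\ell+2)\le v^2(v+3)\le5\Big(v^2+\frac{v^4}{12}\Big)\le5(2\cosh v-2)=5\,\frac{(r-1)^2}r .
\]
Suppose next that $b^2x<1$. Then $y-x\le2(r-1)/b^2$, so $\Delta\le\log(1+z)$ with $z=2(r-1)/b$. Since $1+z\ge2r/b$,
\[
\Delta^2\le\frac{z^2}{1+z}\le\frac2b\,\frac{(r-1)^2}r .
\]
Moreover, $\ell+2\le\log(L+2)+2+\log(1/p)\le2b$. This proves \eqref{point}.

By Jensen's inequality, $\ent^{(i)}f^2$ is at most the conditional covariance of $f^2$ and $\log f^2$. So \eqref{tens}, \eqref{point} and \eqref{energy} give
\begin{equation}\label{entup}
\ent f^2\le\sum_i\bbe(f^2-f_i^2)\log\frac f{f_i}\le\frac{10ALp}t .
\end{equation}

For the other direction, let $D=\{\phi>b^{-1/2}\}$. On $D$ we have $f\ge L/2$ and $\log\psi\ge L$, so $\bbp(D)\le Ap$. Off $D$, concavity gives
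\[
\log\psi\ge\sqrt b\,\phi\log(1+b^{3/2})\ge2AL\phi .
\]
Hence $\bbe\phi{\bf 1}_{D^c}\le p/2$. As $\bbe\phi=p$ and $\phi\le1$, it follows that $\bbp(D)\ge p/2$. Also, $\bbe f^2\le(L+2)(p+ALp)\le4AL^2p$. Taking $Z=\log(1/p){\bf 1}_D$ in \eqref{vari}, for which $\bbe e^Z\le1+A$, we get
\[
\ent f^2\ge\frac{L^2p}8\log\frac1p-4A^2L^2p .
\]
Comparison with \eqref{entup} completes the proof.
\end{proof}

\begin{lem}\label{small}
Assume that $S$ has a density bounded by $1/\sigma$. Let $0<\delta<1$, $A=16/\delta$, $C_1=200A^2$ and $L_0=\log(3C_1n/m)$. Then
\[
\bbp\big(R_\beta\le\sigma/(AK)\big)\le\delta
\]
in each of the following cases:

(a) $\beta=1/(2M)$ and $K=\lceil e^{C_1(1+n/m^2)}\rceil$;

(b) $\beta=e^{-4L}$ with $L_0\le L\le m/4$, and $K=\lceil e^{C_1(1+n/(mL))}\rceil$.
\end{lem}

\begin{proof}
Let $w=\sigma/(AK)$ and $u=4w/\sigma=\delta/(4K)$, and suppose that $\bbp(R_\beta\le w)>\delta$. For $j\in\mathbb Z$, let
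\[
G_j=\{R_\beta\le w,\ jw\le q^-<(j+1)w\}.
\]
On $G_j$, the interval $[jw,(j+2)w)$ contains $[q^-,q^+]$, and so contains at least half of the $S_I$. Markov's inequality then gives $\bbp(G_j)\le u$.

For one parity of $j$, the $G_j$ have total probability greater than $\delta/2=2Ku$, and the corresponding intervals are disjoint. Group these $G_j$ greedily, and pass to compact subsets by inner regularity. We obtain disjoint compact sets $E_1,\dots,E_K\subset\bbr^N$ and disjoint sets $D_1,\dots,D_K\subset\bbr$ such that
\[
u<\bbp(E_k)\le2u,\qquad[q^-,q^+]\subset D_k\ \mbox{ on }E_k .
\]

In case (a) nothing is trimmed, so all the $S_I$ lie in $D_k$ on $E_k$. Points of distinct $E_k$ therefore cannot agree in $n$ coordinates. Lemma~\ref{hard} gives $\log K\le(A/4)(1+16n/m^2)$, which contradicts the choice of $K$.

In case (b), let $t=m/(20N)$, $b=e^L$ and $\phi_k=P_t{\bf 1}_{E_k}$. Let $X'$ and $X''$ be obtained from $X$ by two independent resamplings according to $P_t$. Let $\Omega$ be the set of coordinates resampled at least once. It is independent of $X'$, it is independent of $X''$, and
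\[
\bbp(|\Omega|>m)\le\binom Nm(2t)^m\le(e/10)^m\le e^{-m}\le\beta .
\]
When $|\Omega|\le m$, choose $I$ uniformly among the sets of size $n$ disjoint from $\Omega$, so that $S_I(X')=S_I(X'')$. Given $|\Omega|\le m$, the set $I$ is uniform among all sets of size $n$, and is independent of $X'$. Hence $S_I(X')$ falls outside the interval $[q^-,q^+]$ of $X'$ with conditional probability at most $2\beta$, and the same holds for $X''$. One of these two events must occur if $X'\in E_k$ and $X''\in E_l$ with $k\ne l$. Consequently,
\[
\bbe\sum_{k\ne l}\phi_k\phi_l\le5\beta=5b^{-4}.
\]

Let $Z=\sum_k\phi_k-\max_k\phi_k$. Then $Z^2\le\sum_{k\ne l}\phi_k\phi_l$, so $b^2\bbe Z\le\sqrt5$. Treating the largest $\phi_k$ separately,
\[
\sum_k\bbe\log(1+b^2\phi_k)\le\log(1+b^2)+b^2\bbe Z\le4L .
\]
So for some $k$, with $p=\bbp(E_k)$,
\[
\bbe\log(1+b^2\phi_k)\le4L/K=ALu\le ALp .
\]
Moreover, $\log(1/p)\le\log(4K/\delta)\le3C_1n/m\le b$, and $b\ge4A^2$. Lemma~\ref{soft} gives
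\[
\log K\le\log\frac1p\le32A^2+\frac{3200An}{mL}<C_1\Big(1+\frac n{mL}\Big),
\]
which is again a contradiction.
\end{proof}

\begin{thm}\label{upper}
For each $0<\alpha<1$, there is $C=C(\alpha)$ with the following property. Let $1\le m\le n$, fix one of the conditions {\rm (G)} and {\rm (M)}, and set respectively
\[
\rho=C\,\frac nm\,e^{Cn/m^2}\qquad\mbox{or}\qquad\rho=e^{C(\sqrt{n/m}+n/m^2)} .
\]
Then there are $a>0$ and $0<\beta\le1/4$, depending neither on $S$ nor on $\mu$, such that $V=aR_\beta^2$ satisfies \eqref{goal} for every Borel $S$ and every $\mu$ for which the condition holds.
\end{thm}

\begin{proof}
Let $\sigma^2=\var S$ and $\delta=\alpha/2$, and take $A$, $L_0$, $\beta$ and $K$ as in Lemma~\ref{small}. If $R_\beta>2z\sigma$, then more than a fraction $\beta$ of the $S_I$ satisfy $|S_I-\bbe S|>z\sigma$. By Markov's inequality,
\[
\bbp(R_\beta>2z\sigma)\le\beta^{-1}\bbp(|S-\bbe S|>z\sigma)\le\delta,
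\]
provided that $z^2=2\log(2/(\beta\delta))$ under (G), or $z^4=4/(\beta\delta)$ under (M). Hence $V=(AKR_\beta)^2$ satisfies \eqref{goal} with the factor $(2AKz)^2$. It remains to choose $\beta$. Below, $C$ depends only on $\alpha$ and may change at each occurrence.

Assume first that $m\ge4L_0$, and use case (b) of the lemma. Under (G), take $L=\min(m/4,L_0+n/m)$. Then
\[
\log K\le C(1+n/m^2),\qquad z^2\le Cn/m .
\]
Under (M), take $L=\min(m/4,L_0+\sqrt{n/m})$. Then
\[
\log K\le C(\sqrt{n/m}+n/m^2),\qquad\log z\le C\sqrt{n/m}.
\]

Assume next that $m<4L_0$, and use case (a). Now $m\le C\log(2n)$, so
\[
\log(1/\beta)\le\log2+m\log(2n)\le C\log^2(2n)\le Cn/m^2 .
\]
Under either condition the factor is then at most $e^{C(1+n/m^2)}$, which suffices.
\end{proof}

\section{Relationship With The Iterated Jackknives}

Let $S$ again be symmetric and square integrable, with $n\ge2$, and let $f_j$ be its Hoeffding term of degree $j$. By identity (2.6) of \cite{BH}, the $J_k$ defined from \eqref{defJ} have the same expectations as the iterated jackknives of that paper. Lemma~3.1 there states that
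\[
\frac1{k!}\bbe J_k=\sum_{j=k}^n\binom jk\var f_j .
\]
Hence, for any polynomial $q$ of degree at most $m$ with $q(0)=0$, some linear combination of $J_1,\dots,J_m$ has expectation $\sum_jq(j)\var f_j$. Making $q$ close to one on $\{1,\dots,n\}$ is the approximate inclusion-exclusion problem of Linial and Nisan \cite{LN}. With ${\cal C}_m$ the Chebyshev polynomial of degree $m$, their choice is
\[
q(j)=1-{\cal C}_m\Big(\frac{n+1-2j}{n-1}\Big)\Big/{\cal C}_m\Big(\frac{n+1}{n-1}\Big),
\]
for which $|q(j)-1|\le1/\cosh(2m/\sqrt n)$ on $[1,n]$. After rescaling, it yields a linear combination $V_m$ of $J_1,\dots,J_m$ with
\begin{equation}\label{mean}
\var S\le\bbe V_m\le\coth^2(m/\sqrt n)\var S .
\end{equation}

The following corollary shows what happens to \eqref{BH} and \eqref{mean} without the expectations. It covers every function of $J_1,\dots,J_m$, linear or not, and every other estimate computed from $n+m$ observations.

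\begin{cor}\label{final}
Let $\eps$, the condition, $\rho$ and $S$ be as in Theorem~\ref{lower}, and let $\cal P$ be the set of laws $\mu$ under which the condition holds. Let $V:\bbr^{n+m}\to\bbr$ be Borel, and let $0<\alpha<1$.

(i) If $\bbp(V\ge\var S)\ge1-\alpha$ for all $\mu\in\cal P$, then for some $\mu\in\cal P$,
\[
\bbp(V\ge\rho\var S)\ge1-\alpha-\eps .
\]

(ii) If $\bbp(V\le\var S)\ge1-\alpha$ for all $\mu\in\cal P$, then for some $\mu\in\cal P$,
\[
\bbp(V\le\rho^{-1}\var S)\ge1-\alpha-\eps .
\]

\noindent Moreover, \eqref{rateG} and \eqref{rateM} hold for each $0<\alpha<1/2$ and all $1\le m\le n$.
\end{cor}

\begin{proof}
In (i), the event $\{V\ge\min\var_{\mu^0}S\}$ has probability at least $1-\alpha$ under every value of $\mu^0$. Its probability is therefore at least $1-\alpha-\eps$ under some value of $\mu^1$, and for that value it implies $V\ge\rho\var S$. For (ii), exchange the two models and use the event $\{V\le\max\var_{\mu^1}S\}$.

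If $\alpha<1/2$ and $\eps=1/2-\alpha$, then $1-\alpha-\eps>\alpha$. So (i) rules out \eqref{goal} with any factor smaller than $\rho$. This gives the lower bounds in \eqref{rateG} and \eqref{rateM}, and Theorem~\ref{upper} gives the upper bounds.
\end{proof}

\begin{rmk}
The constants in the exponents of \eqref{rateG} and \eqref{rateM}, and their dependence on $\alpha$, are not identified here. Also, $R_\beta$ involves all $\binom Nm$ subsamples. It serves to show that the lower bounds are of the right order, and no claim of computational efficiency is made.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{BS} R.~R. Bahadur and L.~J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, \emph{Ann. Math. Statist.} 27 (1956), 1115--1122.

\bibitem{BG} Y. Bengio and Y. Grandvalet, No unbiased estimator of the variance of $K$-fold cross-validation, \emph{J. Mach. Learn. Res.} 5 (2004), 1089--1105.

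\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

\bibitem{BH} O. Bousquet and C. Houdr\'e, Iterated jackknives and two-sided variance inequalities, arXiv:1912.12776.

\bibitem{DH} C. Deslandes and C. Houdr\'e, Variance bounds: some old and some new, arXiv:2401.03063.

\bibitem{ES} B. Efron and C. Stein, The jackknife estimate of variance, \emph{Ann. Statist.} 9 (1981), 586--596.

\bibitem{H} C. Houdr\'e, The iterated jackknife estimate of variance, \emph{Statist. Probab. Lett.} 35 (1997), 197--201.

\bibitem{KB} B. Kim and R.~F. Barber, Black-box tests for algorithmic stability, arXiv:2111.15546.

\bibitem{LN} N. Linial and N. Nisan, Approximate inclusion-exclusion, \emph{Combinatorica} 10 (1990), 349--365.

\bibitem{LB} Y. Luo and R.~F. Barber, The limits of assumption-free tests for algorithm performance, arXiv:2402.07388.

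\bibitem{MP} A. Maurer and M. Pontil, Empirical bounds for functions with weak interactions, \emph{Proceedings of the 31st Conference on Learning Theory}, 2018.

\bibitem{MOS} E. Mossel, K. Oleszkiewicz and A. Sen, On reverse hypercontractivity, \emph{Geom. Funct. Anal.} 23 (2013), 1062--1097.

\bibitem{SW} J. Shao and C.~F.~J. Wu, A general theory for jackknife variance estimation, \emph{Ann. Statist.} 17 (1989), 1176--1197.

\bibitem{SS} G.~F. Steinke and T. Steinke, Privately estimating black-box statistics, arXiv:2510.00322.

\bibitem{T} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\end{thebibliography}

\end{document}
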